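\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\overline F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\B}{\mathcal B}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm e}
\allowdisplaybreaks

\title{Convergence rates for the extreme eigenvalues\\ of heavy-tailed random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We obtain Edgeworth expansions for the law of the $k$-th largest eigenvalue, $k$ fixed, of heavy-tailed Wigner matrices, and of sample covariance and periodic band matrices under polynomial conditions on their dimensions. The entries are i.i.d.\ with any tail index $\alpha\in(0,4)$. They satisfy second-order regular variation and tail balance conditions, and are centered if $\alpha>1$.

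Consider an $N\times N$ Wigner matrix whose entries have a power tail, with a second-order term of size $o(1/N)$ at the level of the largest entry. The Kolmogorov distance from the normalized largest eigenvalue to the Fr\'echet law then has exact order $1/N$ if $\alpha<2$, $(\log N)/N$ if $\alpha=2$, and $N^{1-4/\alpha}$ if $\alpha>2$, with explicit constants. The same orders hold for moments of order less than $\alpha$, and in Wasserstein distance if $\alpha>1$. For $\alpha>2$, an explicit change of variable restores the rate $1/N$. No Poisson process approximates the laws of both top eigenvalues at a faster rate.
\end{abstract}

\section{Introduction}

Let $X$ be an $N\times N$ real symmetric matrix whose entries on and above the diagonal are independent copies of a random variable $\xi$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. Suppose that $\F(t)=\P(|\xi|>t)$ is regularly varying with index $-\alpha$, where $0<\alpha<4$, and that $\xi$ is centered if $\alpha>1$. Put $n=N(N-1)/2$ and
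\[
a_n=\inf\{t:\F(t)\le 1/n\}.
\]
Soshnikov \cite{Sos} for $\alpha<2$, and Auffinger, Ben Arous and P\'ech\'e \cite{ABP} for $2\le\alpha<4$, proved that the largest eigenvalues divided by $a_n$ converge to a Poisson process. In particular,
\begin{equation}\label{limit}
\lim_{N\to\infty}\P(\lambda_1\le a_nx)=\exp(-x^{-\alpha}),\qquad x>0,
\end{equation}
which is the Fr\'echet distribution $\mathcal F(\alpha)$. Similar theorems hold for sample covariance matrices \cite{ABP,HM} and band matrices \cite{BGP}.

To use \eqref{limit}, for instance to decide whether a large empirical eigenvalue is explained by heavy tails alone, one needs to know its accuracy at a given $N$. The question arises for financial returns, where $\alpha$ is close to $3$, see \cite{BBP}. The above theorems give no rate, and we know of no earlier sharp rate in \eqref{limit}.

For maxima of independent random variables the problem is well understood \cite{Smith,dHR,CJ}, and it has recently been treated by coupling \cite{BDV} and by Stein's method \cite{MPS,CP}. Our starting point is the paper of Costac\`eque and Privault \cite{CP}. For a continuous law satisfying second-order regular variation with auxiliary function $A$ and negative second-order parameter, they bound the Kolmogorov, Wasserstein and moment errors by $C(1/n+|A(a_n)|)$. They also point out that exact rates and Edgeworth expansions are hard to reach by Stein's method. In the independent case one can fall back on the product formula for the distribution function. No such formula is available for $\lambda_1$.

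For light-tailed matrices, rates of convergence to the Tracy--Widom law were obtained in \cite{JM,SX}, among others. For heavy tails, the closest work is that of Biroli, Bouchaud and Potters \cite{BBP}. They argued heuristically that, when $\sigma^2=\E[\xi^2]$ is finite, a large entry $y$ creates an eigenvalue near $y+N\sigma^2/y$, and they gave the corresponding map for covariance matrices. At $\alpha=4$ this map changes the limit law, as proved by Diaconu \cite{Dia} and Han \cite{Han}.

In this paper we determine the leading error in \eqref{limit} for all $\alpha\in(0,4)$, under the second-order Assumption (H) of Section~\ref{s2}. No continuity of the law of $\xi$ is required. Set
\begin{equation}\label{kappa}
\kappa_\alpha=1-\frac{\Gamma(1-\alpha/2)^2}{\Gamma(1-\alpha)}\quad(\alpha\ne2),\qquad \kappa_2=1,
\end{equation}
where $1/\Gamma$ vanishes at the poles of $\Gamma$, so that $\kappa_1=\kappa_3=1$. Suppose in addition that $\F(t)\sim ct^{-\alpha}$ and $A(a_n)=o(1/N)$, and let $p=\lim_{t\to\infty}\P(\xi>t)/\F(t)$. Corollary~\ref{rates} then gives
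\begin{equation}\label{wigner}
\mathrm d_K\Big(\frac{\lambda_1}{a_n},\mathcal F(\alpha)\Big)\sim
\begin{cases}
\dfrac2N\,\displaystyle\sup_{z>0}\,(pz+\kappa_\alpha z^2)\ee^{-z},&0<\alpha<2,\\[3mm]
\dfrac{32}{\ee^2}\,\dfrac{\log N}{N},&\alpha=2,\\[3mm]
\alpha\sigma^2\Big(\dfrac{\alpha+2}{\alpha\ee}\Big)^{1+2/\alpha}\Big(\dfrac2c\Big)^{2/\alpha}N^{1-4/\alpha},&2<\alpha<4.
\end{cases}
\end{equation}
Thus the rate deteriorates as $\alpha$ approaches $4$. We show that the loss is entirely due to a deterministic shift: for $2<\alpha<4$, inverting the map $y\mapsto y+(N-1)\sigma^2/y$ reduces the error to $O(1/N)$. At $\alpha=3$ this replaces $N^{-1/3}$ by $N^{-1}$. The order $1/N$ is the limit of any Poisson description of the top of the spectrum (Corollary~\ref{poisson}).

These results follow from Theorem~\ref{main}, which compares the $k$-th largest eigenvalue with the $k$-th largest entry. The correction comes from pairs of large entries in a common row, which together produce only one large positive eigenvalue.

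The proof borrows from \cite{CP} the idea of freezing all variables but a large one, and comparing the tail of that variable with a Pareto tail. It does not use the Stein equation. Conditioning on the positions of the large entries, as in \cite{Han}, and taking Schur complements are standard tools. The difficulty is that the remaining entries perturb an eigenvalue by a random amount whose relative size may be far larger than $1/N$. We compute the mean of this perturbation up to $o(1/N)$ and show that its fluctuations enter only through their squares. For $\alpha\ge2$ the resulting term diverges as the cutoff between small and large entries is lowered. It cancels against a divergent term coming from pairs of large entries, and $\kappa_\alpha$ is what remains.

Section~\ref{s2} introduces the models and assumptions. Section~\ref{s3} proves the comparison with the largest entries. Section~\ref{s4} derives the Edgeworth expansion and the rates, and gives examples.

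\section{Preliminaries and notation}\label{s2}

\subsection{Random matrix models}

We treat several ensembles together by placing the entries on a graph. Consider a finite simple graph with $n$ edges and no isolated vertex, in which every edge joins a vertex of degree $d'$ to a vertex of degree $d''$. If $d'=d''$, we may also attach loops to any $\ell$ of the vertices. Otherwise $\ell=0$. Loops are not counted as edges or in the degrees. We write $d_i$ for the degree of vertex $i$, and set
\[
d=\frac{d'+d''}2,\qquad r=\frac dn,\qquad \gamma=\min\Big(1,\frac2\alpha\Big)>\frac12.
\]
There are $n(d-1)$ unordered pairs of adjacent edges, and $\ell\le2n/d$.

The symmetric matrix $X$ is indexed by the vertices. Its entries $X_e$ on edges and loops $e$ are independent copies of $\xi$, and its other entries are zero. We denote by $\lambda_k$ its $k$-th largest eigenvalue. We denote by $M_k$ the $k$-th largest of the independent variables $|X_e|$, $e$ an edge, and $X_e$, $e$ a loop. Limits are taken along sequences of graphs with $n\to\infty$, under the following condition.

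\medskip\noindent\textbf{Assumption (G).} For some fixed $\delta>0$, we have $n^{1-\gamma+\delta}\le d\le n^{\gamma-\delta}$.
\medskip

This covers the following models, where $\mu$ is fixed with $\max(0,\alpha/2-1)<\mu\le1$.
\begin{enumerate}
\item \emph{Wigner matrices} of size $N$. Here $d=N-1$, $\ell=N$ and $r=2/N$.
\item \emph{Sample covariance matrices} $WW^{\mathsf T}$, where $W$ is $N'\times N$ with i.i.d.\ entries and $N^\mu\le N'\le N$. The graph is complete bipartite, $n=NN'$, $r=(1/N+1/N')/2$, and $\lambda_k^2$ is the $k$-th eigenvalue of $WW^{\mathsf T}$ for $k\le N'$.
\item \emph{Periodic band matrices} of size $N$, or any weighted regular graph on $N$ vertices, with degree $d\ge N^\mu$. Here $r=2/N$.
\end{enumerate}

\subsection{Second-order regular variation}

For $\rho\le0$, let $h_\rho(x)=\int_1^xs^{\rho-1}\,\mathrm ds$.

\medskip\noindent\textbf{Assumption (H).} There are $\alpha\in(0,4)$, $\rho\le0$, constants $p,p'$, and a function $A\to0$ of eventually constant sign, with $|A|$ regularly varying of index $\rho$, such that, as $t\to\infty$,
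\[
\frac{\F(tx)}{\F(t)}=x^{-\alpha}\big(1+A(t)h_\rho(x)\big)+o(A(t))\quad(x>0),\qquad
\frac{\P(\xi>t)}{\F(t)}=p+p'A(t)+o(A(t)).
\]
We also allow $A\equiv0$, meaning that both tails are exact multiples of $t^{-\alpha}$ for large $t$. If $\alpha>1$, then $\E[\xi]=0$.
\medskip

The second relation is a second-order tail balance condition, as used for stable limits in \cite{dHP}. It holds for every symmetric law. We use Potter's bounds and Karamata's theorem freely, see \cite[Appendix~B]{dHF}. By \cite[Theorem~2.3.9]{dHF}, for each $\theta>0$ we have, uniformly as $\min(t,tx)\to\infty$,
\begin{equation}\label{drees}
\frac{\F(tx)}{\F(t)}=x^{-\alpha}\Big(1+A(t)h_\rho(x)+o(A(t))\max(x^\theta,x^{\rho-\theta})\Big).
\end{equation}

Given a large level $y$, put $\psi(x)=x^{-\alpha}(1+A(y)h_\rho(x))$ and
\[
\psi_+(x)=\frac{\P(\xi>y)}{\F(y)}\psi(x)+p'A(y)x^{-\alpha}(x^\rho-1),\qquad\psi_-=\psi-\psi_+.
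\]
These functions are bounded in $C^2[1/4,4]$, uniformly in $y$. We have $\psi(1)=1$ and $\psi'(1)=-\alpha_y$, where $\alpha_y=\alpha-A(y)$. By (H) and \eqref{drees},
\begin{equation}\label{omega}
\omega=\omega(y):=\max_\pm\sup_{1/4\le x\le4}\Big|\frac{\P(\pm\xi>xy)}{\F(y)}-\psi_\pm(x)\Big|=o(|A(y)|).
\end{equation}
Hence, for every interval $I\subset[1/3,3]$ of length $h\ge0$,
\begin{equation}\label{anti}
\P(|\xi|/y\in I)\le C\F(y)(h+\omega).
\end{equation}
Taking $h=0$ gives $n\F(a_n)=1+o(A(a_n))$, as in \cite[Lemma~2.3]{CP}.

\subsection{Poisson probabilities and distances}

Let $\pi_j(u)=\ee^{-u}u^j/j!$, with $\pi_{-1}=0$, and let $P_k=\pi_0+\cdots+\pi_{k-1}$. Then $P_k'=-\pi_{k-1}$, and $P_1(x^{-\alpha})$ is the Fr\'echet distribution function. By Le Cam's inequality \cite{LC}, a sum of independent Bernoulli variables with parameters $\mu_e$ is within $\sum\mu_e^2$, in total variation, of the Poisson law with the same mean. Therefore, with $u=n\F(y)$,
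\begin{equation}\label{lecam}
\P(M_k\le y)=P_k(u')+O(u^2/n),\qquad u'=u+\ell\,\P(\xi>y).
\end{equation}
The Kolmogorov distance $\mathrm d_K$ and the Wasserstein distance $\mathrm d_W$ are the $L^\infty$ and $L^1$ distances between distribution functions.

\section{Comparison with the largest entries}\label{s3}

\subsection{Main results}

Define
\[
\sigma^2(y)=\begin{cases}0,&\alpha<2,\\ \E[\xi^2\ind_{\{|\xi|\le y\}}],&\alpha=2,\\ \E[\xi^2],&\alpha>2,\end{cases}
\qquad
T(y)=y\sqrt{\Big(1+\frac{d'\sigma^2(y)}{y^2}\Big)\Big(1+\frac{d''\sigma^2(y)}{y^2}\Big)}.
\]
For $\alpha<2$ the map $T$ is the identity. For $\alpha>2$ it is the map predicted in \cite{BBP}.

\begin{theorem}\label{main}
Assume (G) and (H), and fix $k\ge1$ and $D>0$. Uniformly over all $y>0$ such that $u=n\F(y)\le(\log n)^2$, we have
\begin{align*}
\P(\lambda_k\le T(y))={}&\P(M_k\le y)+r\,u^2\big(\pi_{k-2}(u)-\kappa_\alpha\pi_{k-1}(u)\big)\\
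&+o\big(r+|A(y)|\big)\frac{u}{(1+u)^D}+O(n^{-D}).
\end{align*}
\end{theorem}

The term in $\pi_{k-2}$ accounts for two adjacent entries that both exceed $y$ but give a single eigenvalue above $T(y)$. The term in $\pi_{k-1}$ accounts for adjacent entries that are both below $y$ and together give such an eigenvalue, after removal of the mean effect already included in $T$. The first of these terms cannot be absorbed in a change of intensity.

\begin{corollary}\label{poisson}
Assume (G), (H) and $A(a_n)=O(r)$. Let $\chi_1\ge\chi_2$ be the two largest points of an arbitrary Poisson process on $\mathbb R$, whose intensity may depend on $n$. Then
\[
\max_{k=1,2}\mathrm d_K(\lambda_k,\chi_k)\ge\Big(\frac1{2\ee}+o(1)\Big)r.
\]
\end{corollary}

\begin{proof}
Take $y=a_n$, $t=T(y)$ and $\Lambda=u'+r\kappa_\alpha$, so that $u$, $u'$ and $\Lambda$ tend to $1$. Since $1/n=o(r)$, Theorem~\ref{main} and \eqref{lecam} give
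\[
\P(\lambda_1\le t)=P_1(\Lambda)+o(r),\qquad\P(\lambda_2\le t)=P_2(\Lambda)+r/\ee+o(r).
\]
Let $g(s)=s(1-\log s)$, so that $P_2=g\circ P_1$. Then $\P(\lambda_2\le t)=g(\P(\lambda_1\le t))+r/\ee+o(r)$, whereas $\P(\chi_2\le t)=g(\P(\chi_1\le t))$. The claim follows from $g'(1/\ee)=1$.
\end{proof}

The corollary also applies after any deterministic, strictly increasing transformation of the eigenvalues, because its proof uses only one threshold.

\subsection{Auxiliary results}

For the rest of this section $y$ is as in Theorem~\ref{main} and $n$ is large, so that $y\ge n^{1/4}$. The positive constants $C,c$ may depend on $k$, $D$, $\delta$ and the law of $\xi$. Set
\begin{gather*}
Y=X/y,\qquad Y_0=\xi/y,\qquad \tau=T(y)/y,\qquad v=\sigma^2(y)/y^2,\\
\eta=\delta/100,\qquad\eps=n^{-\eta},\qquad q=\F(\eps y),\qquad Q=nq,\qquad\bar v=n^{-\gamma+\eta},\qquad\varrho=rn^{-\delta/2}.
\end{gather*}
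Assumption (G) forces $\delta\le1/2$, so $\eps y\to\infty$. Potter's bounds and (G) give
\begin{equation}\label{sizes}
Q\le2un^{4\eta}\le n^{5\eta},\qquad r\le n^{-\delta},\qquad\frac1n\le rn^{-\delta},\qquad\bar v\le rn^{\eta-\delta},\qquad d\bar v\le n^{\eta-\delta}.
\end{equation}
We call a quantity \emph{negligible} if its absolute value is at most
\[
C(rn^{-c}+\omega)\,u(1+u)^{-D}+Cn^{-D}.
\]
By \eqref{omega}, such a quantity fits in the remainder of Theorem~\ref{main}. Since $u\le(\log n)^2$, every quantity that is $O(un^{-c}(r+\omega))$ is negligible.

Let $\zeta$ have the law of $Y_0$ given $|Y_0|\le\eps$, and put
\[
m_\eps=\E[\zeta],\qquad v_\eps=\operatorname{Var}\zeta,\qquad b_\eps=v-\E[Y_0^2\ind_{\{|Y_0|\le\eps\}}].
\]

\begin{lemma}\label{moments}
We have
\[
|m_\eps|+|b_\eps|+q\le Cn^{-1+5\eta},\qquad v+\E[\zeta^2]\le C\bar v,\qquad d\,\E[\zeta^4]\le Crn^{-c}.
\]
In particular, $|m_\eps|+|b_\eps|+q\le C\varrho$ and $d(|m_\eps|+|b_\eps|+q)\le Crn^{5\eta}$.
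\end{lemma}

\begin{proof}
The bound on $q$ is in \eqref{sizes}. We have $|b_\eps|\le Cq$, by Karamata's theorem if $\alpha\ne2$ and trivially if $\alpha=2$. If $\alpha>1$, centering gives $|m_\eps|\le2\E[|Y_0|\ind_{\{|Y_0|>\eps\}}]\le Cq$. If $\alpha\le1$, the function $t^{-1}\E[|\xi|\ind_{\{|\xi|\le t\}}]$ is regularly varying with index $-\alpha$. Hence $|m_\eps|\le\F(y)^{1-\eta}\le n^{-1+2\eta}$.

Similarly, $t^{-2}(\sigma^2(t)+\E[\xi^2\ind_{\{|\xi|\le t\}}])$ has index $-\alpha\gamma$, so its value at $y$ is at most $\F(y)^{\gamma-\eta/2}\le\bar v$. Finally, since $\alpha<4$,
\[
\E[\zeta^4]\le C\eps^4q\le C\eps^{(4-\alpha)/2}\,u/n.\qedhere
\]
\end{proof}

Call an edge or loop $e$ \emph{big} if $|Y_e|>\eps$. Let $\B$ be the set of big edges and loops, and $K=|\B|$. Two distinct elements of $\B$ are adjacent if they share a vertex. Let $\Omega_0$ be the event that $\B$ contains no adjacent pair. Let $\Omega_1$ be the event that it contains exactly one, and that this pair consists of two edges.

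\begin{lemma}\label{config}
We have $\P(K>n^{6\eta})=O(n^{-D})$ and $\P(\Omega_0^c)\le CrQ^2$. The probability of $(\Omega_0\cup\Omega_1)^c$ is negligible.
\end{lemma}

\begin{proof}
The first claim is Chernoff's bound, since $\E[K]\le2n^{5\eta}$. There are at most $nd$ pairs of adjacent edges and $2n$ adjacent loop--edge pairs, which gives the second. Outside $\Omega_0\cup\Omega_1$, the set $\B$ contains an adjacent loop--edge pair or two distinct pairs of adjacent edges. The probability of this is at most
\[
2nq^2+Cnd^2q^3+n^2d^2q^4\le CQ(q+r^2n^{15\eta})\le Curn^{19\eta-\delta}.\qedhere
\]
\end{proof}

Write $Y=B+S$, where $B$ contains the big entries and $S$ the others. Given $\B$, the matrices $B$ and $S$ are independent, and the entries of $S$ on edges and loops outside $\B$ are independent copies of $\zeta$. Let $U$ be the set of vertices covered by $\B$. We regard $B$ as a $U\times U$ matrix. Let $\N$ be the number of eigenvalues of $Y$ larger than $\tau$.

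\begin{proposition}\label{schur}
Condition on $\B$, and suppose that $K\le n^{6\eta}$. There is a symmetric $U\times U$ matrix $H$, depending only on $\B$ and $S$, with the following properties.
\begin{enumerate}
\item[(i)] We have $\|H\|\le Cn^{-\eta/2}$. With probability $1-O(n^{-D})$, the number of eigenvalues of $B+H$ larger than $1$ equals $\N$.
\item[(ii)] For distinct $i,j\in U$,
\begin{align*}
\E[H_{ii}]&=-d_ib_\eps+O(\varrho),&\E[H_{ii}^2]&\le Crn^{-c},\\
\E[H_{ij}]&=O(\varrho),&\E[H_{ij}^2]&\le Crn^{\eta-\delta}.
\end{align*}
The bounds on $H_{ii}$ hold for every $i\in U$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The norm of $S$.} The matrix Bernstein inequality \cite[Theorem~1.4]{Tropp} states that independent centered symmetric matrices $Z_e$ of size $N$, with $\|Z_e\|\le L$, satisfy
\[
\P\Big(\Big\|\sum Z_e\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2/2}{\|\sum\E[Z_e^2]\|+Lt/3}\Big).
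\]
We apply it to $S-\E[S]$, with one term for each edge and loop. Here $N\le2n$, $L=2\eps$ and $\|\sum\E[Z_e^2]\|\le Cd\bar v$. Moreover $\|\E[S]\|\le Cd|m_\eps|\le Cn^{5\eta-\delta}$. Hence the event
\[
\mathcal G=\{\|S\|\le n^{-\eta/2}\}
\]
fails with probability smaller than every negative power of $n$. All variables below are bounded by fixed powers of $n$, so we may insert or remove $\ind_{\mathcal G}$ in expectations.

\emph{Definition of $H$.} Put $w_i=\tau/(1+d_iv)=1+o(1)$. Then
\begin{equation}\label{weights}
\tau-w_i=d_ivw_i,\qquad w_iw_j=1\ \text{ on every edge and loop }ij.
\end{equation}
For a set of vertices $V\supset U$, let $S^V$ be $S$ with the rows and columns in $V$ deleted, and let
\[
G^V=(\tau-S^V)^{-1}\ \text{ if }\|S^V\|\le1/2,\qquad G^V=0\ \text{ otherwise}.
\]
Since $\tau\ge1$, we have $\|G^V\|\le2$. For $i,j\in V$, set $\mathbf s_i=(S_{il})_{l\notin V}$ and
\[
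\Sigma^V_{ij}=S_{ij}+\mathbf s_i^{\mathsf T}G^V\mathbf s_j,\qquad\Delta_i^V=\Sigma_{ii}^V-d_ivw_i.
\]
With $W=\operatorname{diag}(w_i)_{i\in U}$, define
\[
H=\ind_{\mathcal G}\,W^{-1/2}\big(\Sigma^U-\operatorname{diag}(d_ivw_i)\big)W^{-1/2}.
\]
On $\mathcal G$ we have $\|H\|\le C(\|S\|+\|S\|^2+dv)\le Cn^{-\eta/2}$. On the same event the block $\tau-S^U$ of $\tau-Y$ is positive definite. By \eqref{weights}, its Schur complement is
\[
\tau-B-\Sigma^U=W^{1/2}(1-B-H)W^{1/2}.
\]
Thus $\tau-Y$ and $1-B-H$ have the same number of negative eigenvalues. This proves (i).

\emph{Quadratic forms.} The vectors $\mathbf s_i$, $i\in V$, are independent of each other and of $G^V$. The coordinates of $\mathbf s_i$ at the neighbors of $i$ are independent copies of $\zeta$. There are at most $2d$ of them, and the other coordinates vanish. A submatrix of $G^V$ with at most $2d$ rows has squared Frobenius norm at most $8d$. Separating each $\mathbf s_i$ into its mean and its centered part, we obtain, for $i\ne j$,
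\[
|\E[\Sigma_{ij}^V]|\le C(|m_\eps|+dm_\eps^2)\le C\varrho,\qquad
\E[(\Sigma_{ij}^V)^2]\le C\big(\E[\zeta^2]+d\,\E[\zeta^2]^2+d^2m_\eps^4\big)\le C\bar v.
\]
This proves the off-diagonal bounds in (ii). In the same way, with sums taken over the neighbors $l\notin V$ of $i$, the variable $\Xi=\Sigma_{ii}^V-v_\eps\sum_lG_{ll}^V$ satisfies
\[
|\E[\Xi]|\le C\varrho,\qquad\E[\Xi^2]\le C\big(\E[\zeta^2]+d\,\E[\zeta^4]+d^2m_\eps^4\big)\le Crn^{-c}.
\]
The sum has $d_i-O(|V|)$ terms, and $v_\eps=v-b_\eps+O(q\bar v+m_\eps^2)$. Therefore, for $|V|\le3n^{6\eta}$,
\begin{equation}\label{rec1}
\Delta_i^V=\Xi+v_\eps\sum_l(G_{ll}^V-w_i)-d_ib_\eps w_i+O(\varrho),
\end{equation}
where the last term is deterministic.

\emph{Iteration.} Let $l\notin V$ be a neighbor of $i$, and write $\Delta=\Delta_l^{V\cup\{l\}}$. On $\mathcal G$, the Schur formula gives $G_{ll}^V=1/(w_l-\Delta)$. Since $w_l=1/w_i$,
\begin{equation}\label{rec2}
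G_{ll}^V-w_i=w_i\Delta G_{ll}^V=w_i^2\Delta+w_i^2\Delta^2G_{ll}^V.
\end{equation}
Let $\mathsf m_j$ and $\mathsf b_j$ be the maxima of $\E[(\Delta_i^V)^2]$ and of $|\E[\Delta_i^V]+d_ib_\eps w_i|$ over all $V\supset U$ with $|V\setminus U|\le j$ and all $i\in V$. For bounded $j$, \eqref{rec1} and \eqref{rec2} yield
\[
\mathsf m_j\le Crn^{-c}+C(d\bar v)^2\mathsf m_{j+1},\qquad
\mathsf b_j\le C\varrho+Cd\bar v\,(\mathsf b_{j+1}+d|b_\eps|+\mathsf m_{j+1}).
\]
We have $d\bar v\le n^{-\delta/2}$ and the deterministic bound $|\Delta_i^V|\le Cn$. Let $j_0=\lceil8/\delta\rceil$. Iterating the first inequality $j_0$ times gives $\mathsf m_j\le Crn^{-c}$ for $j\le j_0$. For $j<j_0$ it follows that
\[
d\bar v(d|b_\eps|+\mathsf m_{j+1})\le Crn^{6\eta-\delta}\le C\varrho.
\]
Iterating the second inequality $j_0$ times now gives $\mathsf b_0\le C\varrho$. As $H_{ii}=\ind_{\mathcal G}\Delta_i^U/w_i$, this completes (ii).
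\end{proof}

The next lemma shows that the interaction between disjoint big entries is of second order.

\begin{lemma}\label{blocks}
Let $C_0$ be a symmetric block diagonal matrix with blocks $C_e$, and let $g_e$ be the distance from $1$ to the spectrum of $C_e$. Let $R$ be symmetric with zero diagonal blocks. If $g_eg_{e'}>\|R\|_F^2$ for all $e\ne e'$, then $C_0$ and $C_0+R$ have the same number of eigenvalues larger than $1$.
\end{lemma}

\begin{proof}
We may assume that there are at least two blocks, so that all $g_e>0$. Then
\[
\big\||C_0-1|^{-1/2}R\,|C_0-1|^{-1/2}\big\|_F^2\le\sum_{e\ne e'}\frac{\|R_{ee'}\|_F^2}{g_eg_{e'}}<1.
\]
The matrix $|C_0-1|^{-1/2}(C_0-1)|C_0-1|^{-1/2}$ is orthogonal. Hence $C_0+tR-1$ is invertible for all $t\in[0,1]$, and no eigenvalue crosses $1$.
\end{proof}

The last lemma identifies $\kappa_\alpha$. For $\alpha<2$, the ratio of Gamma functions in \eqref{kappa} is familiar from second-order tail expansions for sums, see \cite{OW}.

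\begin{lemma}\label{pair}
Let $Y_0'$ be an independent copy of $Y_0$, and let
\[
\Pi=\P\big(\eps<|Y_0|\le1,\ \eps<|Y_0'|\le1,\ Y_0^2+(Y_0')^2>1\big).
\]
Then $\Pi=\alpha_yb_\eps\F(y)+(\kappa_\alpha+o(1))\F(y)^2+O(\omega q\F(y))$.
\end{lemma}

\begin{proof}
Put $\beta=\alpha/2$. On the event defining $\Pi$, either exactly one of the squares is at most $1/2$, or both exceed $1/2$. By \eqref{omega},
\[
\frac\Pi{\F(y)}=2\,\E\Big[\Big(\psi\big(\sqrt{1-Y_0^2}\big)-1\Big)\ind_{\{\eps^2<Y_0^2\le1/2\}}\Big]+\big((2^\beta-1)^2+o(1)\big)\F(y)+O(\omega q).
\]
For $0\le s\le1/2$ we have
\[
\psi(\sqrt{1-s})-1=\tfrac12\alpha_ys+\phi(s)+O(|A(y)|s^2),\qquad\phi(s):=(1-s)^{-\beta}-1-\beta s=O(s^2).
\]
The measures $\P(Y_0^2\in\cdot\,)/\F(y)$ converge vaguely on $(0,\infty)$ to $\nu(\mathrm ds)=\beta s^{-\beta-1}\mathrm ds$. Also
\[
\E[Y_0^4\ind_{\{|Y_0|\le h\}}]/\F(y)\to\alpha h^{4-\alpha}/(4-\alpha),
\]
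which is small for small $h$. So we may pass to the limit in the expectation of $\phi(Y_0^2)$. For the linear term, Karamata's theorem and the definition of $\sigma^2(y)$ give
\[
\frac{\E[Y_0^2\ind_{\{\eps^2<Y_0^2\le1/2\}}]-b_\eps}{\F(y)}
=\frac{\E[Y_0^2\ind_{\{Y_0^2\le1/2\}}]-v}{\F(y)}\longrightarrow
c_\beta:=\begin{cases}\dfrac{\beta2^{\beta-1}}{1-\beta},&\beta\ne1,\\[2mm]-\log2,&\beta=1.\end{cases}
\]
Thus the lemma holds with $\kappa_\alpha$ replaced by
\[
\kappa=2\int_0^{1/2}\phi\,\mathrm d\nu+(2^\beta-1)^2+2\beta c_\beta.
\]

If $\beta=1$, then $\kappa=2\log2+1-2\log2=1$. If $\beta<1$, then $c_\beta=\int_0^{1/2}s\,\nu(\mathrm ds)$, so
\begin{align*}
\kappa&=(\nu\otimes\nu)\{(s,t)\in(0,1]^2:s+t>1\}\\
&=\beta\int_0^1\big((1-s)^{-\beta}-1\big)s^{-\beta-1}\mathrm ds=1-\frac{\Gamma(1-\beta)^2}{\Gamma(1-2\beta)}.
\end{align*}
The last step continues the identity
\[
\int_0^1\big((1-s)^{-\beta}-1\big)s^{a-1}\mathrm ds=\frac{\Gamma(a)\Gamma(1-\beta)}{\Gamma(a+1-\beta)}-\frac1a
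\]
from $a>0$ to $a=-\beta$. In particular, $\kappa_\alpha>0$ for $\alpha<2$. Both $\kappa$ and $\kappa_{2\beta}$ are analytic on the connected set $\{0<\operatorname{Re}\beta<2\}\setminus\{1\}$, so they also agree for $1<\beta<2$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Let $J_e=\ind_{\{|Y_e|>1\}}$ for an edge, $J_e=\ind_{\{Y_e>1\}}$ for a loop, and $J=\sum_eJ_e$. With $f(j)=\ind_{\{j<k\}}$, we have
\[
\P(\lambda_k\le T(y))-\P(M_k\le y)=\E[f(\N)-f(J)].
\]
By Lemma~\ref{config} and Proposition~\ref{schur}, we may restrict to $(\Omega_0\cup\Omega_1)\cap\{K\le n^{6\eta}\}$ and replace $\N$ by the number $\N'$ of eigenvalues of $B+H$ larger than $1$. The error is negligible. Given $(\B,H)$, the big entries are independent, with the law of $Y_0$ given $|Y_0|>\eps$. Put $\varphi=\F(y)/q\le1$.

\medskip\noindent\emph{Step 1: separating the blocks on $\Omega_0$.}
For $e\in\B$, let $C_e$ be the principal block of $B+H$ indexed by the endpoints of $e$. Let $R$ be the remaining part of $B+H$, which involves only $H$. Given $(\B,H)$, the blocks are independent.

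If $e=ij$ is an edge, the smaller eigenvalue of $C_e$ is at most $\|H\|=o(1)$. The larger one exceeds $x\in[3/4,5/4]$ if and only if
\begin{equation}\label{block}
|Y_e+H_{ij}|>\sqrt{(x-H_{ii})(x-H_{jj})}.
\end{equation}
For a loop at $i$, we have $C_e=Y_e+H_{ii}$. Let $I_e$ indicate that $C_e$ has an eigenvalue larger than $1$, and put $I=\sum_{e\in\B}I_e$. With $g_e$ as in Lemma~\ref{blocks}, \eqref{anti} gives
\begin{equation}\label{gap}
\P(g_e\le h\mid\B,H)\le C\varphi(h+\omega),\qquad0\le h\le1/4.
\end{equation}

We need a factor that decays when $u$ is large. Let $K'$ be the number of big edges, and $\Theta=\exp(-c_0\varphi K')$ with a small constant $c_0>0$. A big edge satisfies $|Y_e|>2$ with conditional probability at least $c\varphi$. After discarding any two elements of $\B$, the conditional probability that fewer than $k$ big edges do so is at most $C\Theta$, by the exponential Markov inequality. If at least $k$ do so, then $f(\N')=f(I)=0$ by Weyl's inequality. Since $K'$ is binomial with parameters $(n,q)$, expanding $K$ and $K(K-1)$ as sums of indicators gives
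\begin{equation}\label{theta}
\E[(\varphi K+\varphi^2K^2)\Theta]\le C(u+u^2)\big(1-q(1-\ee^{-c_0\varphi})\big)^{n-2}\le Cu\ee^{-cu}.
\end{equation}

Put $h_0=\|R\|_F^2+1/n$. We claim that
\begin{equation}\label{dec}
\big|\E[f(\N')-f(I)\mid\B,H]\big|\le CK^2h_0\log n+C(\varphi K+\varphi^2K^2)\Theta\omega.
\end{equation}
This is trivial if $K\le1$ or $h_0>1/16$. Otherwise, by Lemma~\ref{blocks}, $\N'\ne I$ requires distinct $e,e'$ with $g_e\le g_{e'}$ and $g_eg_{e'}\le h_0$. Then either $g_e\le4h_0$, or $g_{e'}\le1/4$ and $g_e\le\min(g_{e'},h_0/g_{e'})$.

Condition on $(\B,H)$. By \eqref{gap}, the first event has probability at most $C\varphi(h_0+\omega)$. The second has probability at most
\begin{align*}
C\varphi\,\E\big[(\omega+\min(g_{e'},h_0/g_{e'}))\ind_{\{g_{e'}\le1/4\}}\big]
&\le C\varphi^2\omega+C\varphi\int_0^1\P\big(g_{e'}\le\min(1/4,h_0/x)\big)\,\mathrm dx\\
&\le C\varphi^2\big(\omega+h_0\log(\ee/h_0)\big).
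\end{align*}
For $f(\N')\ne f(I)$ we also need fewer than $k$ of the other big edges to exceed $2$ in absolute value. This independent event supplies a factor $C\Theta$. Summing over $e$, respectively over $(e,e')$, proves \eqref{dec}.

Proposition~\ref{schur} gives $\E[h_0\mid\B]\le Crn^{13\eta-\delta}$. Moreover $K^2\le n^{6\eta}K$ and $\E[K]\le Cun^{4\eta}$. Together with \eqref{theta}, this shows that the total contribution of \eqref{dec} is negligible.

\medskip\noindent\emph{Step 2: averaging over $H$ on $\Omega_0$.}
For $e\in\B$, let $\mu_e=\P(I_e=1\mid\B,H)$ and $\mu_e^0=\P(J_e=1\mid\B)$. For an edge $e=ij$, put $\vartheta=\sqrt{(1-H_{ii})(1-H_{jj})}$. Then $\mu_e^0=\varphi$, and \eqref{block}, \eqref{omega} and Taylor's formula give
\begin{align*}
\mu_e/\varphi&=\psi_+(\vartheta-H_{ij})+\psi_-(\vartheta+H_{ij})+O(\omega)\\
&=1+\tfrac12\alpha_y(H_{ii}+H_{jj})+\big(\psi_-'(1)-\psi_+'(1)\big)H_{ij}+O(H_{ii}^2+H_{jj}^2+H_{ij}^2+\omega).
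\end{align*}
For a loop at $i$, we have $(\mu_e-\mu_e^0)/\varphi=-\psi_+'(1)H_{ii}+O(H_{ii}^2+\omega)$. Since $d_i+d_j=2d$ on every edge, Proposition~\ref{schur} yields, in both cases,
\begin{align*}
\E[\mu_e-\mu_e^0\mid\B]&=-\alpha_ydb_\eps\mu_e^0+\varphi\,O\big(rn^{-c}+\omega+d|b_\eps|\ind_{\{e\text{ is a loop}\}}\big),\\
\E[(\mu_e-\mu_e^0)^2\mid\B]&\le C\varphi^2(rn^{-c}+\omega).
\end{align*}

Let $\Psi(\mu)$ be the probability that a sum of independent Bernoulli variables with parameters $(\mu_e)_{e\in\B}$ is less than $k$. This function is affine in each variable. Its derivative in one variable, or in two distinct variables, is bounded in absolute value by the probability that the sum of the other Bernoulli variables is less than $k$. As $\mu_e,\mu_e^0\ge\varphi/2$ for edges, these derivatives are $O(\Theta)$ on the segment from $\mu^0$ to $\mu$. Furthermore,
\[
-\sum_e\mu_e^0\,\partial_e\Psi(\mu^0)=\sum_e\P(J_e=1,\ J=k\mid\B)=k\,\P(J=k\mid\B).
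\]
A second-order Taylor expansion of $\Psi$ and the Cauchy--Schwarz inequality give
\begin{align*}
\E[f(I)-f(J)\mid\B]={}&\alpha_ydb_\eps\,k\,\P(J=k\mid\B)\\
&+O\big((\varphi K+\varphi^2K^2)\Theta(rn^{-c}+\omega)+\varphi d|b_\eps|(K-K')\big).
\end{align*}
The remainder has negligible expectation, by \eqref{theta} and because $\varphi d|b_\eps|\ell q\le2u|b_\eps|$. Also $d|b_\eps|\P(\Omega_0^c)\le Cr^2Q^2n^{5\eta}$ is negligible. Steps 1 and 2 therefore prove
\begin{equation}\label{zero}
\E[(f(\N)-f(J))\ind_{\Omega_0}]=\alpha_ydb_\eps\,k\,\P(J=k)+\text{negligible}.
\end{equation}

\medskip\noindent\emph{Step 3: the event $\Omega_1$.}
Let $\{e,e'\}$ be the adjacent pair. It contributes the eigenvalues $0$ and $\pm(Y_e^2+Y_{e'}^2)^{1/2}$ to $B$. Any other big edge $e''$ contributes $\pm|Y_{e''}|$, and a big loop contributes its entry. Let $\N^0$ be the number of eigenvalues of $B$ larger than $1$.

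If $\N'\ne\N^0$, then $B$ has an eigenvalue within $\|H\|$ of $1$. If it comes from the pair, the larger of $|Y_e|$ and $|Y_{e'}|$ lies in a subinterval of $[1/2,2]$ of length at most $4\|H\|$, determined by the other entry. So \eqref{anti} gives
\[
\P(\N'\ne\N^0\mid\B,H)\le CK(\|H\|+\omega).
\]
Since $\E[\|H\|_F\mid\B]\le CK\sqrt r$, the cost of replacing $\N'$ by $\N^0$ on $\Omega_1$ is at most
\[
CrQ^2n^{6\eta}(n^{6\eta}\sqrt r+\omega)\le Curn^{21\eta-\delta/2}+Cu\omega n^{15\eta-\delta},
\]
which is negligible.

Now fix a pair $\{e,e'\}$ of adjacent edges, and let $J'=J-J_e-J_{e'}$. The event that it is the only adjacent pair in $\B$ has the form $\{e,e'\in\B\}\cap\Omega'$. Here $\Omega'$ depends only on the other entries, and
\[
1-\P(\Omega')\le C(dq+rQ^2)\le Crn^{10\eta}.
\]
On that event, $\N^0$ and $J$ differ in exactly two cases.
\begin{itemize}
\item If $|Y_e|,|Y_{e'}|>1$, then $(\N^0,J)=(J'+1,J'+2)$.
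\item If $|Y_e|,|Y_{e'}|\le1$ and $Y_e^2+Y_{e'}^2>1$, then $(\N^0,J)=(J'+1,J')$.
\end{itemize}
The pair thus contributes
\[
\F(y)^2\,\P(J'=k-2,\Omega')-\Pi\,\P(J'=k-1,\Omega')
\]
to $\E[(f(\N^0)-f(J))\ind_{\Omega_1}]$. We have $\P(J'=j,\Omega')=\P(J=j)+O(rn^{10\eta})$. Summed over the $n(d-1)$ pairs, the resulting error is $O(r^2Q^2n^{10\eta})$. Hence
\begin{equation}\label{one}
\E[(f(\N)-f(J))\ind_{\Omega_1}]=n(d-1)\big(\F(y)^2\P(J=k-2)-\Pi\,\P(J=k-1)\big)+\text{negligible}.
\end{equation}

\medskip\noindent\emph{Step 4: cancellation of the cutoff.}
Add \eqref{zero} and \eqref{one}, and insert Lemma~\ref{pair}. The last error term of that lemma contributes $O(u\omega dq)$, which is negligible. Up to negligible terms, $\E[f(\N)-f(J)]$ therefore equals
\begin{align*}
&\alpha_yb_\eps\big(dk\,\P(J=k)-(d-1)u\,\P(J=k-1)\big)\\
&\qquad+\frac{d-1}nu^2\big(\P(J=k-2)-(\kappa_\alpha+o(1))\P(J=k-1)\big).
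\end{align*}
Since $\ell\le2n/d$,
\[
k\,\P(J=k)=\sum_e\P(J_e=1)\P(J-J_e=k-1)=u\,\P(J=k-1)+O\big(u/d+u\F(y)\big).
\]
As $d\F(y)\le1$, the first line is $O(u|b_\eps|)=O(u\varrho)$, which is negligible. In the second line, Le Cam's inequality gives $\P(J=j)=\pi_j(u)+O(u/d+u^2/n)$. Replacing these probabilities by $\pi_j(u)$, and $(d-1)/n$ by $r$, costs a negligible amount. The theorem follows.\qed

\section{Rates of convergence to the Fr\'echet distribution}\label{s4}

\subsection{Main results}

Set
\[
s_n=\frac{d\,\sigma^2(a_n)}{a_n^2}.
\]
For $\alpha<2$ we have $s_n=0$. For $\alpha\ge2$ we have $s_n\to0$ by (G), and $r=o(s_n)$ because $t^2\F(t)=o(\sigma^2(t))$.

When $\alpha>2$, $\sigma^2$ is constant and $T$ is continuous and strictly increasing on $[y_*,\infty)$, where $y_*=\sigma(d'd'')^{1/4}$. Using this branch, we define the corrected eigenvalues
\[
\widehat\lambda_k=T^{-1}\big(\max(\lambda_k,T(y_*))\big).
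\]
For a Wigner matrix, $\widehat\lambda_k=\frac12\big(\lambda_k+\sqrt{\lambda_k^2-4(N-1)\sigma^2}\big)$ whenever $\lambda_k\ge2\sigma\sqrt{N-1}$.

\begin{theorem}\label{edge}
Assume (G) and (H). Fix $k\ge1$ and $b\in(0,\alpha)$, and put $r_n^*=|A(a_n)|+\ell/n+s_n+r$. Uniformly in $x>0$, with $z=x^{-\alpha}$, we have
\begin{align*}
\P(\lambda_k\le a_nx)={}&P_k(z)-z\pi_{k-1}(z)\Big(A(a_n)h_\rho(x)+\frac{p\ell}n+\frac{\alpha s_n}{x^2}\Big)\\
&+rz^2\big(\pi_{k-2}(z)-\kappa_\alpha\pi_{k-1}(z)\big)+o(r_n^*)\min(1,x^{-b}).
\end{align*}
If $2<\alpha<4$, the same expansion holds for $\widehat\lambda_k$, with $s_n$ replaced by $0$ both in the expansion and in $r_n^*$.
\end{theorem}

Let $Z\sim\mathcal F(\alpha)$ and $Z_n=\max(\lambda_1,0)/a_n$. The condition $\ell=O(d)$ below holds for Wigner and sample covariance matrices, and whenever the diagonal is zero.

\begin{corollary}\label{rates}
Assume (G), (H) and $\ell=O(d)$, and fix $b\in(0,\alpha)$.
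\begin{enumerate}
\item[(i)] If $0<\alpha<2$ and $A(a_n)=o(r)$, then
\begin{align*}
\mathrm d_K(Z_n,Z)&\sim\sup_{z>0}\Big(\frac{p\ell}nz+\kappa_\alpha rz^2\Big)\ee^{-z},\\
\E[Z_n^b]-\E[Z^b]&\sim\frac b\alpha\Big(\frac{p\ell}n\Gamma\Big(1-\frac b\alpha\Big)+\kappa_\alpha r\,\Gamma\Big(2-\frac b\alpha\Big)\Big).
\end{align*}
Both quantities have exact order $r$.
\item[(ii)] If $2\le\alpha<4$ and $A(a_n)=o(s_n)$, then
\[
\mathrm d_K(Z_n,Z)\sim\alpha\Big(\frac{\alpha+2}{\alpha\ee}\Big)^{1+2/\alpha}s_n,\qquad
\E[Z_n^b]-\E[Z^b]\sim b\,\Gamma\Big(1+\frac{2-b}\alpha\Big)s_n.
\]
\item[(iii)] In (i) and (ii), if $\alpha>1$, then $\mathrm d_W(Z_n,Z)\sim\E[Z_n]-\E[Z]$.
\item[(iv)] If $2<\alpha<4$ and $A(a_n)=O(r)$, then $\widehat Z_n=\widehat\lambda_1/a_n$ satisfies
\[
\mathrm d_K(\widehat Z_n,Z)+\mathrm d_W(\widehat Z_n,Z)+\big|\E[\widehat Z_n^b]-\E[Z^b]\big|=O(r).
\]
\end{enumerate}
\end{corollary}

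\begin{proof}
Apply Theorem~\ref{edge} with $k=1$ and with an exponent in $(b,\alpha)$, chosen larger than $1$ if $\alpha>1$. The remainder is then $o(r_n^*)$ in supremum norm and in $L^1(x^{b-1}\mathrm dx)$, and also in $L^1(\mathrm dx)$ if $\alpha>1$.

The leading term of $\P(Z_n>x)-\P(Z>x)$ is $(p\ell z/n+\kappa_\alpha rz^2)\ee^{-z}$ in case (i), where $\kappa_\alpha>0$. In case (ii) it is $\alpha s_nz^{1+2/\alpha}\ee^{-z}$. Both are positive. Taking suprema and using
\[
\int_0^\infty bx^{b-1}z^j\ee^{-z}\,\mathrm dx=\frac b\alpha\Gamma\Big(j-\frac b\alpha\Big),\qquad j\ge1,
\]
gives (i)--(iii). Part (iv) follows in the same way from the expansion for $\widehat\lambda_1$.
\end{proof}

\begin{example}
Since $|A(a_n)|\le n^{\rho/\alpha+o(1)}$, Assumption (G) gives $A(a_n)=o(r)$ whenever $\rho\le-\min(\alpha,2)$. For Wigner matrices, $\rho<-\alpha/2$ suffices.
\begin{enumerate}
\item \emph{Wigner matrices with power tails.} If $\F(t)\sim ct^{-\alpha}$, then $a_n\sim(cN^2/2)^{1/\alpha}$ and $\ell/n\sim r=2/N$. For $\alpha=2$ we have $\sigma^2(t)\sim2c\log t$, so $s_n\sim4(\log N)/N$. For $\alpha>2$ we have $s_n\sim\sigma^2(2/c)^{2/\alpha}N^{1-4/\alpha}$. This proves \eqref{wigner}.

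\item \emph{Student entries.} The Student law with $\alpha<4$ degrees of freedom satisfies (H) with $\rho=-2$ and $p=1/2$. For a Wigner matrix with Cauchy entries we obtain, uniformly in $x>0$,
\[
\P(\lambda_1\le a_nx)=\ee^{-1/x}\Big(1-\frac1N\Big(\frac1x+\frac2{x^2}\Big)\Big)+o\Big(\frac1N\Big).
\]
With three degrees of freedom, the error in \eqref{limit} has exact order $N^{-1/3}$, whereas
\[
\P(\widehat\lambda_1\le a_nx)=\ee^{-1/x^3}\Big(1-\frac1N\Big(\frac1{x^3}+\frac2{x^6}\Big)\Big)+o\Big(\frac1N\Big).
\]

\item \emph{Sample covariance matrices.} Let $W$ be $N'\times N$ with i.i.d.\ Student entries with three degrees of freedom, so that $\sigma^2=3$. Suppose that $N^\mu\le N'\le N$ for some $\mu>1/2$. For fixed $x>0$ and $y=a_{NN'}x$,
\[
\P\Big(\|WW^{\mathsf T}\|\le\frac{(y^2+3N)(y^2+3N')}{y^2}\Big)
=\ee^{-1/x^3}\Big(1-\frac1{2x^6}\Big(\frac1N+\frac1{N'}\Big)\Big)+o\Big(\frac1{N'}\Big).
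\]
\end{enumerate}
\end{example}

\subsection{Proof of Theorem~\ref{edge}}

Note that $1/n\le r_n^*\to0$. Fix $\theta\in(0,1)$ with $2\theta<\alpha-b$, and put
\[
m(x)=\max(x^\theta,x^{\rho-3}),\qquad x_n=(\log n)^{-3/(2\alpha)}.
\]
We treat three ranges of $x$.

\medskip\noindent\emph{(i) The range $x>n^L$, for a large constant $L$.}
Since $\|X\|\le3n\max_e|X_e|$, Potter's bounds give
\[
\P(\lambda_k>a_nx)\le2n\F\Big(\frac{a_nx}{3n}\Big)\le C\Big(\frac x{3n}\Big)^{-\alpha+\theta}\le n^{-2}x^{-b}
\]
for a suitable fixed $L$. The same bound holds for $\widehat\lambda_k\le\max(\lambda_k,y_*)$. The explicit terms of the expansion add up to $1+O(x^{-\alpha+\theta})$. This proves the claim in this range.

\medskip\noindent\emph{(ii) The range $x_n\le x\le n^L$.}
Put $t=a_nx$ and $s(t)=d\sigma^2(t)/t^2$. By Potter's bounds, $n\F(t/2)\le(\log n)^2$. Thus Theorem~\ref{main} applies at every $y\ge t/2$, and $s(t)\to0$ uniformly by Lemma~\ref{moments}.

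Suppose that $\alpha\ge2$. Slow variation of $\sigma^2$ gives $s(t)=s_n(x^{-2}+o(1)m(x))$. It also gives $T(y)=y(1+s(t)(1+o(1)))$ uniformly for $y\in[t(1-2s(t)),t]$. Hence there is a sequence $\iota_n\downarrow0$ such that
\[
y_\pm=t\big(1-(1\mp\iota_n)s(t)\big)\qquad\text{satisfy}\qquad T(y_-)\le t\le T(y_+).
\]
If $\alpha<2$, take $y_\pm=t$. By monotonicity, it is enough to prove the expansion for $\P(\lambda_k\le T(y))$ with $y=y_\pm$. For the corrected eigenvalues we have $t>y_*$, so $\P(\widehat\lambda_k\le t)=\P(\lambda_k\le T(t))$. In that case we take $y=t$ and read $s_n=0$ below.

Let $u$ and $u'$ be as in \eqref{lecam}. By \eqref{drees} and $n\F(a_n)=1+o(A(a_n))$,
\[
u'=z\Big(1+A(a_n)h_\rho(x)+\frac{p\ell}n+\frac{\alpha s_n}{x^2}+o(r_n^*)m(x)^2\Big),\qquad u=z\big(1+O(r_n^*)m(x)^2\big).
\]
Let $g(u)=u^2(\pi_{k-2}(u)-\kappa_\alpha\pi_{k-1}(u))$. Since $|A(y)|\le C|A(a_n)|m(x)$, Theorem~\ref{main} and \eqref{lecam} give
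\[
\P(\lambda_k\le T(y))=P_k(u')+rg(u)+o(r_n^*)\frac{m(x)u}{(1+u)^D}+O(n^{-D}).
\]
The derivatives $P_k''(s)$ and $g'(s)$ are $O(\ee^{-s/2})$. Expanding $P_k$ and $g$ at $z$ produces the explicit terms of the theorem, with the additional error
\[
o(r_n^*)\big(zm(x)^2+z^2m(x)^4\big)\ee^{-\min(u,z)/2}.
\]
For $x\le1$, Potter's bounds give $u\ge c\sqrt z$, so all errors are $o(r_n^*)$ when $D$ is large. For $x\ge1$ they give $u\le Cx^{-\alpha+\theta}$, so all errors are $o(r_n^*)x^{-b}$ when $D\ge2+bL$.

\medskip\noindent\emph{(iii) The range $0<x\le x_n$.}
Here $z\ge(\log n)^{3/2}$, so the explicit terms are uniformly smaller than every negative power of $n$. The distribution function is at most its value at $x_n$, which is $o(r_n^*)$ by (ii). This completes the proof.\qed

\end{document}
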